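# A Short Proof of ϵ-Bayes Optimality for Nonmyopic Active Learning of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoang, Low, Jaillet and Kankanhalli (2014) showed that planning on a tree of truncated samples gives an ϵ-Bayes-optimal policy for actively learning a Gaussian process with unknown parameters. This paper proves their theorem, for the same policy, from two short lemmas. The idea is to place the expected value of the tree between the optimal value and the value of the tree's own policy, so that the accuracy of individual nodes never has to be established. The proof also gives a stronger result. The number of samples per node and location falls to $\mathcal O(1/\epsilon^2)$, and its dependence on the budget becomes cubic instead of exponential.

## 1. Introduction

In environmental sensing, a spatial phenomenon must often be predicted from a few costly measurements. When it is modeled by a *Gaussian process* (GP) with unknown covariance parameters, a measurement can be useful for predicting the phenomenon, for identifying the parameters, or for both. A Bayes-optimal policy weighs these uses over the whole sampling budget, but its Bellman equations contain intractable integrals. The *ϵ-Bayes-optimal active learning* (ϵ-BAL) policy of Hoang et al. (2014) replaces each integral with an average of $S$ truncated samples. Their main result (Theorem 2 there) states that its expected loss is at most $\epsilon$ once $S$ and the truncation margin $\tau$ are large enough.

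Their proof, the only one known to us, follows the analysis of sparse sampling by Kearns et al. (2002). It bounds the sampling error at each node, takes a union bound over the tree, propagates the errors to the root, converts them into the loss of one decision, and accumulates these losses. Since the rewards are unbounded, it must also control the growth of the posterior means and evaluate several Gaussian tail integrals. This raises a question:

*Can the policy be proven near-optimal without first proving that its estimates are accurate?*

Later guarantees for GP planning (Ling et al., 2016; Kharkovskii et al., 2020) also pass through accurate estimates. They concern different policies, assume known covariance parameters, and use Lipschitz continuity of the value function. For bounded rewards, a union bound over nodes can be avoided by propagating moments of the error, as Belomestny (2026) does for a multilevel estimator. That approach again bounds the error of an estimate.

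This paper answers the question by comparing the whole tree with single trajectories (Section 3.3). The tree is optimistic about the optimal policy, and Hölder's inequality shows that it is only slightly optimistic about its own policy. The two policies therefore have nearly equal values.

Several ingredients have precedents. The optimism of sampled trees is due to Broadie & Glasserman (1997) in optimal stopping and to Shapiro (2003) in multistage programming. Our Hölder step is a recursive relative of the one-stage bounds on selection bias of Russo & Zou (2015) and Jiao et al. (2016). Truncation is handled by a standard coupling, in the spirit of the simulation lemma of Kearns & Singh (2002). To our knowledge, the recursion in Lemma 2(b) and the resulting proof are new.

## 2. Gaussian Process (GP) Model with Unknown Parameters

Let $\mathcal X$ be a finite set of locations, and let $\Lambda$ be a finite set of parameter values with a prior on it. Given $\lambda\in\Lambda$, the measurements $\{Z_x\}_{x\in\mathcal X}$ are a Gaussian signal of variance $(\sigma_s^\lambda)^2$ plus independent Gaussian noises of variance $(\sigma_n^\lambda)^2>0$. Put

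$$\sigma_n^2\triangleq\min_{\lambda}(\sigma_n^\lambda)^2,\qquad \sigma_o^2\triangleq\max_{\lambda}\big((\sigma_s^\lambda)^2+(\sigma_n^\lambda)^2\big).$$

A *history* $h$ lists the observed locations and their measurements. At an unobserved location $x$, the predictive density is the mixture

$$p(z|h,x)=\sum_{\lambda\in\Lambda}b_h(\lambda)\,\varphi_\lambda(z). \tag{1}$$

Here $b_h$ is the posterior on $\Lambda$, and $\varphi_\lambda$ is the Gaussian density of $Z_x$ given $h$ and $\lambda$. Its mean is denoted by $\mu_{x|h,\lambda}$. Its variance lies in $[\sigma_n^2,\sigma_o^2]$, because conditioning cannot increase a Gaussian variance and cannot remove the independent noise at $x$. No other property of GPs will be used.

## 3. Nonmyopic ϵ-Bayes-Optimal Active Learning

### 3.1. Problem Formulation

Fix prior observations $h_0$ and a budget $N\ge1$ no larger than the number of unobserved locations. At each of $N$ stages, a policy $\pi$ picks an unobserved $x$ with probability $\pi(x|h)$. It then sees $z\sim p(\cdot|h,x)$, moves to the extended history $hxz$, and earns

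$$r(h,x,z)\triangleq-\log p(z|h,x)-\log(\sqrt{2\pi}\,\sigma_n). \tag{2}$$

Let $G$ be the total reward over the remaining stages, and let $V^\pi(h)\triangleq\mathbb E_\pi[G|h]$. Backward induction gives a deterministic *Bayes-optimal* policy $\pi^*$, with value $V^*$. We write $Q^*(h,x)\triangleq\mathbb E_{\pi^*}[G|h,x]$, where conditioning on $(h,x)$ means that the next location is forced to be $x$.

Without the constant in (2), $V^\pi$ is the objective of Hoang et al. (2014): by the chain rule, it is the joint entropy of the selected observations, averaged over the policy's own randomness. The constant shifts all values at a given stage equally, so it changes neither decisions nor losses.

### 3.2. ϵ-BAL Policy

Fix an integer $S\ge2$ and a margin $\tau\ge0$.

**Definition 1 (Truncation; Hoang et al., 2014).** *At history $h$, the truncation $\widehat z$ of $z$ is the point of $[-\widehat\tau,\widehat\tau]$ nearest to $z$, where*

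$$\widehat\tau\triangleq\tau+\max_{x\text{ unobserved},\ \lambda\in\Lambda}|\mu_{x|h,\lambda}|.$$

The sampled tree is defined recursively. Set $V^\epsilon(h)\triangleq0$ when no stage remains. Otherwise, for unobserved $x$, let

$$\begin{aligned}
Y(h,x)&\triangleq r(h,x,\widehat z)+V^\epsilon(hx\widehat z),\qquad z\sim p(\cdot|h,x),\\
Q^\epsilon(h,x)&\triangleq\frac1S\sum_{i=1}^S Y^i(h,x),\qquad V^\epsilon(h)\triangleq\max_xQ^\epsilon(h,x),
\end{aligned}\tag{3}$$

where the $Y^i(h,x)$ are independent copies of $Y(h,x)$. As usual in sparse sampling, every recursive call draws its own samples.

At each stage, the *ϵ-BAL policy* $\pi^\epsilon$ builds a new tree and selects a maximizer $X$ of $Q^\epsilon(h,\cdot)$, breaking ties by a fixed rule. Thus $\pi^\epsilon(x|h)=P(X=x)$. Note that $V^\epsilon$ is a random estimate, whereas $V^{\pi^\epsilon}$ is the expected performance of the policy on real, untruncated observations.

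### 3.3. Theoretical Analysis

Let $\widehat{\mathbb E}_\pi$ denote expectation over a single trajectory of $\pi$ in which each observation is truncated before it is rewarded and recorded. Define

$$L\triangleq2\log\frac{3|\Lambda|\sigma_o}{\sigma_n},\qquad B\triangleq NL,\qquad \beta\triangleq2B\sqrt N\exp\Big(-\frac{\tau^2}{4\sigma_o^2}\Big).$$

The first step relates such a trajectory to the true value of its policy.

**Lemma 1.** *For every policy $\pi$, history $h$, and real $t$ with $|t|\le1/B$, we have $0\le V^\pi(h)\le B$ and*

$$\log\widehat{\mathbb E}_\pi[e^{tG}|h]\le tV^\pi(h)+|t|\beta+t^2B^2 .$$

Appendix A.1 contains the proof.

*Remark.* The proof rests on the integral $\int\sqrt p$, which determines the Rényi entropy of order $1/2$. For a Gaussian mixture, this integral has a bound that is independent of the component means. The posterior means therefore need not be tracked.

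The second step compares the tree with one trajectory of $\pi^*$ and one of $\pi^\epsilon$.

**Lemma 2.** *Let $t>0$ and $\theta\triangleq1-1/S$. If $k$ stages remain at history $h$, then*

$$\begin{aligned}
\text{(a)}\quad&\mathbb E\,e^{-tV^\epsilon(h)}\le\widehat{\mathbb E}_{\pi^*}[e^{-tG}|h],\\
\text{(b)}\quad&\mathbb E\,e^{\theta tV^\epsilon(h)}\le|\mathcal X|^{k/S}\big(\widehat{\mathbb E}_{\pi^\epsilon}[e^{tG}|h]\big)^{\theta}.
\end{aligned}$$

The proof is a single induction (Appendix A.2).

*Remark.* The tree uses the same samples to choose a location and to evaluate it. Part (b) says that this reuse costs only a factor $|\mathcal X|^{1/S}$ per stage.

Taking logarithms in Lemma 2 and inserting Lemma 1 gives the main result.

**Theorem 1.** *For any prior observations $h_0$, budget $N$, and $\epsilon>0$, the ϵ-BAL policy satisfies $V^*(h_0)-V^{\pi^\epsilon}(h_0)\le\epsilon$ whenever*

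$$S\ge1+\frac{32N^3L^2\log|\mathcal X|}{\epsilon^2}\qquad\text{and}\qquad\tau^2\ge4\sigma_o^2\log\frac{8N^{3/2}L}{\epsilon}. \tag{4}$$

*In particular, with the other parameters fixed, $S=\mathcal O(1/\epsilon^2)$ and $\tau=\mathcal O(\sqrt{\log(1/\epsilon)})$ suffice.*

The calculation appears in Appendix A.3.

Although Theorem 1 does not need accurate estimates, the same two lemmas supply them. The next statement corresponds to Theorem 1 of Hoang et al. (2014) and is proven in Appendix B.1.

**Proposition 1.** *Let $0<\gamma\le4L$ and $0<\delta<1$, and suppose that*

$$S\ge1+\frac{16L^2}{\gamma^2}\Big(N\log|\mathcal X|+\log\frac2\delta\Big),\qquad\tau^2\ge4\sigma_o^2\log\frac{4\sqrt N L}{\gamma}.$$

*Then, at any history $h$ with a stage remaining, with probability at least $1-\delta$, every unobserved $x$ satisfies $|Q^\epsilon(h,x)-Q^*(h,x)|\le N\gamma$.*

## 4. Comparison and Discussion

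**Strength.** Theorem 2 of Hoang et al. (2014) reaches the conclusion of our Theorem 1 with

$$\tau=\mathcal O\big(\sqrt{\log(1/\epsilon)}\big),\qquad S=\mathcal O\Big(\frac{\log^2(1/\epsilon)}{\epsilon^2}\log\frac{\log(1/\epsilon)}{\epsilon^2}\Big).$$

Since (4) admits all larger $S$ and $\tau$, their statement follows. Nothing is lost in the other parameters either: up to absolute constants, their explicit settings satisfy (4) (Appendix B.2). Their explicit $S$ also contains a factor $\kappa^{4N}$, where $\kappa\ge1$ depends on the covariance structure. This factor is absent from (4).

**Simplicity.** The original argument uses thirteen lemmas, an intermediate theorem, Hoeffding's inequality, and an entropy bound of Krause & Guestrin (2007). The present one is contained in Appendix A. It uses one Gaussian integral, the Gaussian tail bound, one coupling, and the inequalities of Jensen and Hölder. It needs no union bound over the tree, failure probability, bound on posterior means, or stage-wise decomposition of the loss.

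**Scope.** The tree still has up to $(S|\mathcal X|)^N$ leaves. The anytime algorithm of Hoang et al. (2014) has a separate guarantee, which is not treated here.

## 5. Conclusion

The ϵ-Bayes optimality of the ϵ-BAL policy follows from a moment bound for one trajectory and a comparison of the tree with two such trajectories. This argument is shorter than the original one and requires fewer samples. Lemma 2 makes no use of Gaussianity, so it also applies to sparse sampling in other finite-horizon problems with finitely many actions.

## A. Proofs of Main Results

### A.1. Proof of Lemma 1

*One stage.* Fix a history and a location, and omit them from the notation. The mixture (1) is at most $1/(\sqrt{2\pi}\sigma_n)$ everywhere. Truncation cannot increase the distance from $z$ to any component mean, so it cannot decrease $p$. Hence $0\le r(\widehat z)\le r(z)$.

A Gaussian density $\varphi$ of variance $\sigma^2$ has $\int\sqrt\varphi=(8\pi\sigma^2)^{1/4}$. Using $\sqrt p\le\sum_\lambda\sqrt{b(\lambda)\varphi_\lambda}$ and $\sum_\lambda\sqrt{b(\lambda)}\le\sqrt{|\Lambda|}$, we obtain

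$$\mathbb E\,e^{r(\widehat z)/2}\le\mathbb E\,e^{r(z)/2}=(2\pi\sigma_n^2)^{-1/4}\int\sqrt{p(z)}\,\mathrm dz\le\sqrt{2|\Lambda|\sigma_o/\sigma_n}\le e^{L/4}.$$

*One trajectory.* All trajectories below start at $h$ and follow $\pi$. Conditioning stage by stage gives $\mathbb E\,e^{G/2}\le e^{B/4}$, with or without truncation. Since $B>2$, Jensen's inequality gives, in both cases,

$$\sum_{j\ge1}\frac{\mathbb E\,G^j}{j!\,B^j}=\mathbb E\,e^{G/B}-1\le e^{1/2}-1<1 .$$

All terms are nonnegative, so $0\le\mathbb E\,G\le B$ and $\mathbb E\,G^2\le2B^2$. Moreover, $|t|^j\le t^2B^2/B^j$ for $j\ge2$, so expanding $e^{tG}$ yields

$$\widehat{\mathbb E}_\pi e^{tG}\le1+t\,\widehat{\mathbb E}_\pi G+t^2B^2\le\exp\big(t\,\widehat{\mathbb E}_\pi G+t^2B^2\big). \tag{5}$$

*Removing the truncation.* Run the true and truncated trajectories with the same draws until an observation is altered by truncation, and let $F$ be the event that this happens. An altered observation lies more than $\tau$ from every component mean. The Gaussian tail bound therefore gives $P(F)\le2Ne^{-\tau^2/(2\sigma_o^2)}$.

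The two total rewards agree outside $F$. By the Cauchy–Schwarz inequality, the contribution of $F$ to either mean lies between $0$ and $\sqrt{2B^2P(F)}\le\beta$. Thus $|\widehat{\mathbb E}_\pi G-V^\pi(h)|\le\beta$, and (5) completes the proof. □

### A.2. Proof of Lemma 2

We use induction on $k$. For $k=0$, both sides of (a) and (b) equal $1$.

Let $k\ge1$, and put $M_x\triangleq\widehat{\mathbb E}_{\pi^\epsilon}[e^{tG}|h,x]$. In the definition of $Y(h,x)$, condition on $\widehat z$, apply the induction hypothesis at $hx\widehat z$, and average over $\widehat z$. This gives

$$\mathbb E\,e^{-tY(h,x)}\le\widehat{\mathbb E}_{\pi^*}[e^{-tG}|h,x],\qquad\mathbb E\,e^{\theta tY(h,x)}\le|\mathcal X|^{(k-1)/S}M_x^\theta, \tag{6}$$

where the second bound also uses Jensen's inequality for the concave function $u\mapsto u^\theta$.

(a) Let $x$ be the choice of $\pi^*$ at $h$. Since $V^\epsilon(h)\ge Q^\epsilon(h,x)$, which is an average of copies of $Y(h,x)$, convexity gives $\mathbb E\,e^{-tV^\epsilon(h)}\le\mathbb E\,e^{-tY(h,x)}$. Now apply (6).

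(b) Split the expectation according to the selected location $X$:

$$\begin{aligned}
\mathbb E\,e^{\theta tV^\epsilon(h)}
&=\sum_x\mathbb E\big[\mathbf 1\{X=x\}\,e^{\theta tQ^\epsilon(h,x)}\big]\\
&\le\sum_x\pi^\epsilon(x|h)^\theta\big(\mathbb E\,e^{S\theta tQ^\epsilon(h,x)}\big)^{1/S}&&\text{(Hölder, as }\theta+1/S=1)\\
&=\sum_x\pi^\epsilon(x|h)^\theta\;\mathbb E\,e^{\theta tY(h,x)}&&\text{(independent copies)}\\
&\le|\mathcal X|^{(k-1)/S}\sum_x\big(\pi^\epsilon(x|h)M_x\big)^\theta&&\text{(by (6))}\\
&\le|\mathcal X|^{k/S}\Big(\sum_x\pi^\epsilon(x|h)M_x\Big)^\theta&&\text{(Hölder).}
\end{aligned}$$

The last sum equals $\widehat{\mathbb E}_{\pi^\epsilon}[e^{tG}|h]$. □

### A.3. Proof of Theorem 1

All policy values lie in $[0,B]$ by Lemma 1, so we may assume $\epsilon<B$. Put $t\triangleq\epsilon/(8B^2)<1/B$. Take logarithms in Lemma 2 at $h_0$. Apply Jensen's inequality $\mathbb E\,U\le\log\mathbb E\,e^U$ on the left sides and Lemma 1 on the right sides. Since $\theta S=S-1$, parts (a) and (b) become

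$$V^*(h_0)-\beta-tB^2\ \le\ \mathbb E\,V^\epsilon(h_0)\ \le\ V^{\pi^\epsilon}(h_0)+\beta+tB^2+\frac{N\log|\mathcal X|}{t(S-1)} .$$

By (4), both $\beta$ and the last fraction are at most $\epsilon/4$. Also $tB^2=\epsilon/8$. Hence

$$V^*(h_0)-V^{\pi^\epsilon}(h_0)\le2\cdot\frac\epsilon4+2\cdot\frac\epsilon8+\frac\epsilon4=\epsilon.\qquad\square$$

## B. Proofs of Auxiliary Results

Nothing in this appendix is used to prove Theorem 1.

### B.1. Proof of Proposition 1

Put $t\triangleq N\gamma/(4B^2)\le1/B$ and $\Delta_x\triangleq Q^\epsilon(h,x)-Q^*(h,x)$. Choosing $x$ and then following $\pi^*$ has value $Q^*(h,x)$. Choosing $x$ and then following $\pi^\epsilon$ has value at most $Q^*(h,x)$. Apply Lemma 1 to these two policies in (6), and raise both bounds to the power $S$. By independence,

$$\mathbb E\,e^{-St\Delta_x}\le e^{S(t\beta+t^2B^2)},\qquad\mathbb E\,e^{(S-1)t\Delta_x}\le|\mathcal X|^{N-1}e^{(S-1)(t\beta+t^2B^2)}.$$

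The condition on $\tau$ gives $\beta\le N\gamma/2$, so $tN\gamma-t\beta-t^2B^2\ge\gamma^2/(16L^2)$. Markov's inequality, summed over both signs and all $x$, now gives

$$P\Big(\max_x|\Delta_x|>N\gamma\Big)\le2|\mathcal X|^N\exp\Big(-\frac{(S-1)\gamma^2}{16L^2}\Big)\le\delta.\qquad\square$$

### B.2. Comparison with the Original Settings of $S$ and $\tau$

Let $\rho\triangleq\sigma_o/\sigma_n\ge1$ and $\gamma\triangleq\epsilon/(4N^2)$. Hoang et al. (2014) assume $\tau\ge1$ (their Lemma 16). Up to unspecified absolute constants, and for a certain $\delta\in(0,1)$, they take

$$\tau^2=\sigma_o^2\log\frac A\gamma,\qquad S=\frac{T^2}{\gamma^2}\Big(N\log\frac{N|\mathcal X|T^2}{\gamma^2}+\log\frac1\delta\Big),$$

where

$$A=\sigma_o^2\Big(\frac{N^2\kappa^{2N}+\sigma_o^2}{\sigma_n^2}+N\log\rho+\log|\Lambda|\Big),\qquad T=\frac{N^2\kappa^{2N}\tau^2}{\sigma_n^2}+N\log\rho+\log|\Lambda|.$$

We check that (4) asks for no more than this, up to absolute constants. Assume $|\mathcal X|\ge2$ and $\epsilon<B$, since otherwise every policy has loss at most $\epsilon$. Put $A_0\triangleq N^2\rho^2+\log|\Lambda|$. Then $L\le3A_0$, and hence $A_0/\gamma>4/3$.

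*The margin.* Our threshold for $\tau^2$ is at most $4\sigma_o^2\log(6A_0/\gamma)=\mathcal O(\sigma_o^2\log(A_0/\gamma))$. Since $A\ge\min(1,\sigma_o^2)A_0\ge e^{-1/\sigma_o^2}A_0$,

$$\sigma_o^2\log(A_0/\gamma)\le\sigma_o^2\log(A/\gamma)+1 .$$

The additive $1$ is absorbed by their assumption $\tau\ge1$.

*The sample size.* A margin satisfying (4) has $\tau\ge\sigma_o$, so $T\ge A_0\ge\max(L/3,\gamma)$. Their $S$ is therefore at least $NL^2\log|\mathcal X|/(9\gamma^2)$. Our threshold is $1+2L^2\log|\mathcal X|/(N\gamma^2)$, which is at most a constant multiple of this because $L/\gamma>4$.

The same comparison applies to Proposition 1 for $\gamma\le1/2$, using $L\le3T$ and $\sqrt NL\le3A_0^2$. □
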